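# A Short Proof of the Heinecke–Oettli Theorem of the Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the regularity-free theorem of the alternative of Heinecke and Oettli. The theorem concerns a convex set, a closed convex cone in a locally convex space, and a convex cone with interior points in a topological vector space. The proof uses weak separation once and strong separation once. It also shows that the finite sets in the multiplier condition may be replaced by compact convex sets.

## 1. Introduction and Problem Statement

We work under the following *assumptions*, which are those of [4]:

> $Y$ is a real locally convex space and $Z$ is a real topological vector space;
> $P\subset Y$ is a nonempty closed convex cone;
> $Q\subset Z$ is a convex cone with nonempty interior;
> $S\subset Y\times Z$ is nonempty and convex.

The continuous dual of a space $E$ is written $E^*$. For a convex cone $C\subset E$ we put $C^*:=\{x^*\in E^*\mid \langle x^*,x\rangle\ge 0\ \ \forall x\in C\}$. The problem is to describe by multipliers when the system

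$$(1)\qquad (y,z)\in S,\quad y\in -P,\quad z\in\operatorname{int}(-Q)$$

is inconsistent. The classical description asks for $y^*\in P^*$ and $z^*\in Q^*\setminus\{0\}$ such that $\langle y^*,y\rangle+\langle z^*,z\rangle\ge0$ on all of $S$, and it depends on a regularity hypothesis. Heinecke and Oettli [4, Theorem 1] removed that hypothesis by letting $y^*$ vary with a finite subset of $S$ and with a tolerance $\varepsilon$. Their result is Theorem 1 below. Other characterizations without regularity are found in [1], [2], and related inf-sup duality in [3].

The only earlier proofs known to us are the two in [4]. The first treats separately the cases where $S$ does or does not meet $(-P)\times Z$, and it contains three separation arguments. In its main case an auxiliary feasible point is adjoined to the finite set, in order to rule out a vertical separating hyperplane in $Y\times\mathbb R$. The second proof [4, Section 2, Remark 4] assumes $Q\ne Z$. It uses weak separation in $Z$, strong separation in $\mathbb R^n$, the bipolar theorem in $Y$, and an approximation from the closure of a cone defined by an adjoint mapping.

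From the first proof we keep the choice of $z^*$ and the passage to $Y\times\mathbb R$. The simplification is that a vertical hyperplane need not be ruled out: it separates strictly, so it can be tilted. This removes the auxiliary point and the argument by contradiction based on it. It also removes the separate construction of $y^*$ in the infeasible case. Tilting is itself a standard device. We know it from the representation of a closed convex function as a supremum of affine functions [5, Theorem 12.1], and a similar perturbation of a strict inequality occurs in [7, Section 4].

Only the two usual separation theorems [6, II.9.1 and II.9.2] will be quoted. Let $C$ be a nonempty convex cone and $B$ a nonempty convex set in a real topological vector space $E$.

**(A)** If $\operatorname{int}C\ne\emptyset$ and $B\cap\operatorname{int}(-C)=\emptyset$, then some $x^*\in C^*\setminus\{0\}$ is nonnegative on $B$.

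**(B)** If $E$ is locally convex, $C$ is closed, $B$ is compact and $B\cap(-C)=\emptyset$, then some $x^*\in C^*$ is strictly positive on $B$.

The theorems take this form for cones because a linear functional that is bounded above on $-C$ has supremum $0$ there.

## 2. The general case

Under the assumptions of Section 1, and no others, we prove the following.

**Theorem 1** (Heinecke and Oettli). These two statements are equivalent:

(i) System (1) is inconsistent.

(ii) There are $z^*\in Q^*$ and $t^*\ge0$, not both zero, such that for each $\varepsilon>0$ and each finite set $\mathcal W\subset S$ some $y^*\in P^*$ satisfies

$$(2)\qquad t^*-\varepsilon\le\langle y^*,y\rangle+\langle z^*,z\rangle\quad\forall\,(y,z)\in\mathcal W.$$

*Proof.* Statement (i) says that the convex set $V:=\{z\mid (y,z)\in S\text{ for some }y\in-P\}$ misses $\operatorname{int}(-Q)$. Both implications pass through the inequality

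$$(3)\qquad t^*\le\langle z^*,z\rangle\quad\forall\,z\in V.$$

a) Let (ii) hold. Since $y^*\le0$ on $-P$, one-point sets $\mathcal W$ and $\varepsilon\downarrow0$ give (3). Suppose $z\in V\cap\operatorname{int}(-Q)$. Then $0\le t^*\le\langle z^*,z\rangle\le0$. So $t^*=0$, and $z^*$ attains its maximum over $-Q$ at an interior point, whence $z^*=0$. This contradicts (ii).

b) Let (i) hold. Choose $z^*\in Q^*$ and $t^*\ge0$, not both zero, satisfying (3): use (A) with $t^*=0$, or take $(z^*,t^*)=(0,1)$ if $V$ is empty. Given $\varepsilon>0$ and a nonempty finite set $\mathcal W\subset S$, put

$$c(z):=\langle z^*,z\rangle-t^*+\varepsilon,\qquad B:=\{(y,c(z))\mid (y,z)\in\operatorname{conv}\mathcal W\}.$$

The set $B\subset Y\times\mathbb R$ is compact and convex. It misses $-(P\times\mathbb R_+)$, because $\operatorname{conv}\mathcal W\subset S$ and $c\ge\varepsilon$ on $V$. So (B) gives $y^*\in P^*$ and $\tau\ge0$ with

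$$(4)\qquad \langle y^*,y\rangle+\tau\,c(z)>0\quad\forall\,(y,z)\in\mathcal W.$$

These finitely many strict inequalities survive a small increase of $\tau$, so we may take $\tau>0$. Then $y^*/\tau$ satisfies (2). q.e.d.

**Remarks**

1) If $Q\ne Z$, one can have $t^*=0$ in (ii), which is the refinement in [4, Section 2, Remark 4]. It needs no second proof. Indeed $0\notin\operatorname{int}Q$, so (A) with $B=\{0\}$ provides a nonzero $z^*\in Q^*$. When $V$ is empty, start part b) with $(z^*,0)$ instead of $(0,1)$.

2) The two facts quoted in the proof are themselves degenerate cases of the theorem. For $Y=\{0\}$, $Q=C$ and $S=\{0\}\times B$, the implication (i) $\Rightarrow$ (ii) yields (A). For $Z=Q=\{0\}$, $P=C$ and $S=B\times\{0\}$, it yields (B) whenever $B$ is the convex hull of a finite set: here $t^*>0$, and one applies (2) to that finite set with $\varepsilon=t^*/2$. This is the only case of (B) used above. Thus the proof reduces Theorem 1 to one use of each of these two cases.

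## 3. Equivalent formulations

Part b) works for every pair $(z^*,t^*)$ satisfying (3), and it uses the finiteness of $\mathcal W$ only through compactness. We can therefore identify all pairs for which the multipliers $y^*$ exist, and enlarge the sets on which (2) holds. The assumptions are still those of Section 1.

**Theorem 2.** For any fixed $(z^*,t^*)\in Z^*\times\mathbb R$, these statements are equivalent:

(i) Inequality (3) holds.

(ii) For each $\varepsilon>0$ and each finite set $\mathcal W\subset S$, some $y^*\in P^*$ satisfies (2).

(iii) For each $\varepsilon>0$ and each compact convex set $\mathcal W\subset S$, some $y^*\in P^*$ satisfies (2).

*Proof.* The convex hull of a finite set is compact, so (iii) implies (ii). One-point sets and $\varepsilon\downarrow0$ show that (ii) implies (i).

Now let (i) hold, let $\varepsilon>0$, and let $\mathcal W\subset S$ be nonempty, compact and convex. Define $c$ and $B$ as in part b) above. Again $B$ is compact, convex and disjoint from $-(P\times\mathbb R_+)$, so (B) gives $y^*\in P^*$ and $\tau\ge0$ satisfying (4). On $\mathcal W$, the left side of (4) has a minimum $m>0$ and $|c(z)|$ has a maximum $M$. Hence (4) remains true with $\tau':=\tau+m/(M+1)>0$ in place of $\tau$, and $y^*/\tau'$ satisfies (2). q.e.d.

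In particular, Theorem 1 holds with compact convex sets in place of finite sets.

**Remark.** Arbitrary compact sets cannot be admitted. Let $Y=\ell^2$ with unit vectors $e_n$, and let $P=\{0\}$ and $Z=Q=\{0\}$. Put

$$u_0:=0,\qquad u_n:=e_n/n\quad(n\ge1),\qquad a:=\sum_{n\ge1}2^{-n}u_n.$$

The set $\mathcal W:=\{(u_n-a,0)\mid n\ge0\}$ is compact. For $S:=\operatorname{conv}\mathcal W$, system (1) is inconsistent, since $a$ has infinitely many nonzero coordinates. Any pair in Theorem 1(ii) has $z^*=0$ and $t^*>0$. But $\sum_{n\ge1}2^{-n}(u_n-a)=0$, so no $y^*\in Y^*$ satisfies (2) on $\mathcal W$ with $\varepsilon=t^*/2$.
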